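# Learning narrow ReLU networks to high uniform accuracy gets harder with depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Berner, Grohs and Voigtlaender showed that recovering a ReLU network with $d$ inputs and width $B\le d$ to uniform accuracy $\varepsilon$ takes between $\varepsilon^{-\lfloor B/3\rfloor}$ and $\varepsilon^{-d}$ point samples, up to constants. We show that the true exponent depends on the depth $L$. It equals $B$ for $L\ge 6+\lceil\log_2(B-1)\rceil$, and it equals $B-1$ for $3\le L\le(1-o(1))\log_2\log_2B$. In particular, networks of width $d$ and logarithmic depth have the same sampling rate as the class of all Lipschitz functions, although they cannot represent any bump function. The lower bound comes from an exact representation of an affine function plus a bump that needs no spare neuron. The upper bound for small depth comes from a maximum principle, which holds as long as the networks cannot approximate the maximum of many numbers. We obtain the corresponding rates in every $L^p$ norm.

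## 1 Introduction

Suppose that an unknown function on $[0,1]^d$ is a ReLU network of known architecture, and that we may evaluate it at points of our choice. How many evaluations are needed to predict its value at every input up to an error $\varepsilon$? The question arises in model extraction, in teacher–student training, and wherever a small average error is not a sufficient guarantee.

Consider networks with $L$ layers, hidden width $B$, and coefficients bounded by $c$ in the $\ell^q$ norm. Let $m(\varepsilon)$ be the number of samples needed by the best adaptive randomized algorithm. For $L\ge3$, Berner et al. (2023) proved that
$$\varepsilon^{-s}\lesssim m(\varepsilon)\lesssim\varepsilon^{-d}\qquad\text{for all }s\in\mathbb N\text{ with }s\le\min\{B/3,d\}.$$
This identifies the exponent when $B\ge3d$. For *narrow* networks, meaning $B\le d$, the two bounds are far apart.

Their lower bound hides a small bump between the sample points, and this method has a limit. A network of width $n$ on $\mathbb R^n$ attains its extrema over any compact set on the boundary of that set (Beise & Dias Da Cruz, 2020). A network of width $B$ therefore cannot be a bump in $B$ variables, which suggests that the exponent is $B-1$. Our first result shows that this is false once the depth is logarithmic in the width. Put
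$$\Lambda:=c^L\,B^{(L-1)\max\{0,\,1-2/q\}},\qquad L_0(B):=6+\lceil\log_2(B-1)\rceil .$$

**Theorem 1.1.** *Let $2\le B\le d$ and $L\ge L_0(B)$. There are a constant $a=a(B,c)\in(0,1]$ and an absolute constant $C$ such that*
$$2^d\Big(\frac{a\Lambda}{d\,\varepsilon}\Big)^{B}\le m(\varepsilon)\le 2^d\Big(\frac{Cd^2\Lambda}{\varepsilon}\Big)^{B}\qquad\text{for }0<\varepsilon\le a\Lambda/d .$$

For fixed $B$ and $c$, this determines the dependence on $\varepsilon$ and $L$ up to constants, and the dependence on $d$ up to a polynomial factor.

Our second result shows that $L_0(B)$ cannot be replaced by any constant. It concerns architectures satisfying
$$\big(L=3\ \text{ and }\ B\ge6\big)\qquad\text{or}\qquad\big(L\ge3\ \text{ and }\ B\ge(6L)^{2^{L-2}}\big).\tag{S}$$
The second alternative allows depths up to $(1-o(1))\log_2\log_2B$.

**Theorem 1.2.** *If $B\le d$ and (S) holds, then, as $\varepsilon\to0$,*
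$$\varepsilon^{-(B-1)}\lesssim m(\varepsilon)\lesssim\varepsilon^{-(B-1)}\log(1/\varepsilon).$$

For example, let $d=100$ and $B=15$. The earlier bounds place the exponent between $5$ and $100$. It is in fact $14$ for $L=3$, and $15$ for every $L\ge10$.

**Remark 1.3.** In the bounds of Berner et al. (2023), the depth enters only through a factor that measures the size of the functions. Theorems 1.1 and 1.2 show that it also changes the rate, an effect that no rescaling can remove.

**Remark 1.4.** Both sides of the transition are governed by the maximum function. All but six layers of our hard networks are spent on the maximum of $B-1$ numbers. Conversely, the second alternative in (S) serves to rule out uniform approximation of the maximum of $B/(2L)$ numbers.

### 1.1 Related Work

The closest work is Berner et al. (2023), whose setting we adopt. Lower bounds based on localized functions are also known for network approximation spaces (Grohs & Voigtlaender, 2021; Abdeljawad & Grohs, 2023), for invertible residual networks (Li et al., 2024), and for tanh networks in finite precision (Grohs & Trödler, 2026). Adding a bump to a fixed function already appears in Berner et al. (2023) and Li et al. (2024), for classes wide enough to compute the bump itself. We know of no earlier determination of the exponent for narrow networks.

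The limits of width $d$ for approximation were established by Hanin & Sellke (2017), and Beise & Dias Da Cruz (2020) formulated them as a maximum principle. We ask whether such a principle survives the subtraction of an affine function, and find that the answer depends on the depth.

Our construction uses the running maxima of Hanin & Sellke (2017) and the pairwise tournament of Arora et al. (2018). Without a width bound, two hidden layers compute the maximum (Brunck et al., 2026). At linear width, Safran (2026), building on Safran et al. (2024), used Turán's theorem to show that the depth must grow. Lemma B.1 is that argument, adapted to uniform limits.

Finding the relevant subspace of a function $g(Wx)$ from finite differences is an idea from ridge function recovery (Fornasier et al., 2012). Hiding a ridge function near a vertex of the cube, which is the source of our factor $2^d$, is used by Doerr & Mayer (2021).

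### 1.2 Notation

We write $\varrho(t)=\max\{0,t\}$ and $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, and $\|h\|_K=\sup_K|h|$. The interior of $K$ is $K^\circ$, and $\bar u$ is the mean of the entries of a vector $u$. For a cube $K$, the concentric cube with three times the side length is $3K$. Constants implied by $\lesssim$ may depend on $d,B,L,c,q$.

## 2 Main Results

We first fix the algorithms and the target classes. The lower bound is stated in Section 2.3 and the upper bound in Section 2.4.

### 2.1 Adaptive (randomized) algorithms based on point samples

A deterministic method with $m$ samples chooses $x_1,\dots,x_m\in[0,1]^d$ successively, each as a function of the values already observed. Its output is a function of all the observations. A randomized method is a measurable family $(A_\omega)$ of deterministic methods, where $A_\omega$ uses $\mathbf m(\omega)$ samples and $\mathbb E[\mathbf m]\le m$. For $U\subset C([0,1]^d)$, set
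$$\mathrm{err}^{MC}_m(U,L^p):=\inf_{(A_\omega)}\ \sup_{f\in U}\ \mathbb E\,\|f-A_\omega(f)\|_{L^p([0,1]^d)} .$$

### 2.2 Neural network classes

A network $\Phi=((W^i,b^i))_{i=1}^L$ has $L$ layers, of which $L-1$ are hidden. It realizes the function $\phi^L\circ\varrho\circ\dots\circ\varrho\circ\phi^1$, where $\phi^i(x)=W^ix+b^i$. Let $\|\Phi\|_{\ell^q}$ be the largest entrywise $\ell^q$ norm of any $W^i$ or $b^i$.

For $c>0$ and $q\in[1,\infty]$, let $\mathcal H$ be the set of realizations on $[0,1]^d$ with architecture $(d,B,\dots,B,1)$ and $\|\Phi\|_{\ell^q}\le c$. Then $m(\varepsilon)$ is the least $m$ with $\mathrm{err}^{MC}_m(\mathcal H,L^\infty)\le\varepsilon$.

Every $f\in\mathcal H$ is $\sqrt d\Lambda$-Lipschitz (Berner et al., 2023, Lemma B.2). It is also affine on each cell of an arrangement of at most $J$ hyperplanes, where $J$ depends only on the architecture.

### 2.3 Lower bound

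**Theorem 2.1.** *Let $s\in[d]$ satisfy one of the following:*

- *(i) $s\le B-1$ and $L\ge3$;*
- *(ii) $2\le s\le B$ and $L\ge L_0(s)$.*

*Then there is $a=a(B,c)>0$ such that, for all $m\in\mathbb N$ and $p\in[1,\infty]$,*
$$\mathrm{err}^{MC}_m(\mathcal H,L^p)\ge a\,\Lambda\, m^{-\frac1p-\frac1s}.$$

The proof is in Appendix A, together with the lower bound in Theorem 1.1. Case (i) merely implements the bump of Berner et al. (2023) with $s+1$ neurons in place of $3s$. Case (ii) has no neuron in which to store a bump, and proceeds as follows.

1. Two layers push the input onto a cone, along level sets of the coordinate $z_1$. Every point outside the cone lands on its boundary.
2. The remaining layers deform the tip of the cone in two stages. Their effects on the output cancel exactly on the boundary of the cone, but not in its interior.
3. The output is therefore $z_1$, except on a small simplex whose position is arbitrary. A learner has to find this simplex.

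### 2.4 Upper bound

**Theorem 2.2.** *Let $B\ge2$, $L\ge3$, $m\ge2$ and $p\in[1,\infty]$. Then*
$$\mathrm{err}^{MC}_m(\mathcal H,L^p)\lesssim m^{-\frac1p-\frac1{\min\{B,d\}}}.$$
*If $B\le d$ and (S) holds, then*
$$\mathrm{err}^{MC}_m(\mathcal H,L^p)\lesssim m^{-\frac1p}\Big(\frac{\log m}{m}\Big)^{\frac1{B-1}}.$$

Theorems 2.1 and 2.2 together give Theorem 1.2. They also give the exact order $m^{-1/p-1/\min\{B,d\}}$ in the setting of Theorem 1.1, and whenever $B>d$ and $L\ge3$. The second bound rests on the following maximum principle.

**Theorem 2.3.** *Assume (S). There is $C=C(B,L)$ with the following property. Let $f:\mathbb R^B\to\mathbb R$ be a network with $L$ layers, width $B$ and arbitrary coefficients. Then every affine function $\ell$ and every cube $K\subset\mathbb R^B$ satisfy*
$$\|f-\ell\|_K\le C\,\|f-\ell\|_{\partial K\cup\partial(3K)} .$$

For $L\ge L_0(B)$, Lemma A.1 gives examples where the right side vanishes and the left side does not. Both theorems are proved in Appendix B, together with the upper bound in Theorem 1.1. The main ideas are these.

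1. Consider the first layer at which $f$ departs substantially from $\ell$. On the hyperplane where one of its neurons switches off, the network must approximate a concave function with few affine pieces.
2. Every such function contains a copy of the maximum of many numbers, which networks of small depth cannot approximate.
3. By Theorem 2.3, it suffices to test whether $f$ is affine on the boundaries of cubes. This saves one dimension.
4. For $d>B$, we learn $f$ on the $B$-dimensional faces of $[0,1]^d$ and extend it with the help of gradient evaluations.

## 3 Discussion and Limitations

**Discussion.** The restriction $s\le B/3$ in the lower bound of Berner et al. (2023) can be relaxed to $s\le B$, and no further. The last step, from $B-1$ to $B$, is possible at logarithmic depth and impossible at any depth independent of $B$. Restricting the width to $d$ removes universality and all bump functions, but for deep networks it does not improve the sampling rate.

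**Limitations and Outlook.** For narrow architectures with $3\le L<L_0(B)$ that violate (S), we only show that the exponent lies in $[B-1,B]$. We do not know whether intermediate exponents occur, or whether the logarithm in Theorem 1.2 is necessary. The constant $a(B,c)$ is not optimized, and the constant in Theorem 2.3 comes from a compactness argument. Our algorithms use exact function values, adaptivity, randomization and the faces of the cube, and we make no claim about their running time.

## References

- A. Abdeljawad and P. Grohs. Sampling complexity of deep approximation spaces. arXiv:2312.13379, 2023.
- I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? *COLT*, 2024. arXiv:2403.08831.
- R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- H.-P. Beise and S. Dias Da Cruz. Topological properties of basins of attraction and expressiveness of width bounded neural networks. arXiv:2011.04923, 2020.
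- J. Berner, P. Grohs, and F. Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. *ICLR*, 2023. arXiv:2205.13531.
- F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
- B. Doerr and S. Mayer. The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. *J. Complexity*, 2021. arXiv:1903.10223.
- M. Fornasier, K. Schnass, and J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.*, 2012.
- P. Grohs and M. Trödler. Limitations of learning tanh neural networks with finite precision. arXiv:2606.11104, 2026.
- P. Grohs and F. Voigtlaender. Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces. arXiv:2104.02746, 2021.
- B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
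- Y. Li, P. Grohs, and P. Petersen. The sampling complexity of learning invertible residual neural networks. Preprint, 2024.
- P. Petersen, M. Raslan, and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.*, 2021. arXiv:1806.08459.
- I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.
- I. Safran, D. Reichman, and P. Valiant. How many neurons does it take to approximate the maximum? *SODA*, 2024.

## A Proof of the lower bound in Section 2.3

### A.1 An affine function plus a bump, without a spare neuron

For $n\ge2$, $z\in\mathbb R^n$ and $\delta\ge0$, define
$$u:=(2z_2-z_1,\ z_2,\dots,z_n),\qquad \vartheta_\delta(z):=\varrho\big(\min\{u_1,\dots,u_n,\ \delta-\bar u\}\big).$$
Then $\vartheta_0=0$. For $\delta>0$ we have
$$\vartheta_\delta(z)=\delta\,\vartheta_1(z/\delta),\qquad \max\vartheta_\delta=\delta/2,\qquad\{\vartheta_\delta\ne0\}\subset(-2n\delta,2n\delta)^n.\tag{1}$$
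The inclusion holds because $\vartheta_\delta(z)\neq0$ forces $0<u_i<n\delta$ for all $i$, and $z_1=2u_2-u_1$.

**Lemma A.1.** *For $\delta\in[0,1]$, the function $z\mapsto z_1-\vartheta_\delta(z)$ on $[-1,1]^n$ is realized by a network with $L_0(n)$ layers and width $n$, whose coefficients are bounded in terms of $n$ alone.*

*Proof.* **Step 1 (an identity).** Put
$$v_2:=\max\{z_2,0,z_1/2\},\qquad v_1:=2v_2-z_1,\qquad v_i:=\varrho(z_i)\quad(i\ge3),$$
and let $t:=\bar v$ and $\mu:=\min_iv_i\ge0$.

If $u\ge0$, then $v=u$. If $u_i<0$ for some $i\ge3$, then $v_i=0$. If $u_1<0$ or $u_2<0$, then $v_2=\max\{0,z_1/2\}$, so $v_1=0$ or $v_2=0$. In every case,
$$\vartheta_\delta(z)=\min\{\mu,\varrho(\delta-t)\}.$$

Next put
$$y_i:=\tfrac12(\delta+t-v_i),\qquad t^*:=\max\{t,y_1,\dots,y_n\}=\max\{t,\tfrac12(\delta+t-\mu)\}.$$
We claim that
$$t^*-\varrho(\delta-t^*)=t-\min\{\mu,\varrho(\delta-t)\}.$$
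If $\delta-t\le\mu$, then $t^*=t$ and $\varrho(\delta-t)\le\mu$, so the claim holds. Otherwise $t^*=\frac12(\delta+t-\mu)<\delta$, and the left side equals $2t^*-\delta=t-\mu$, as does the right side.

With $w:=z_1-t=2y_1-4y_2+\delta$, we obtain
$$z_1-\vartheta_\delta(z)=w+t^*-\varrho(\delta-t^*).\tag{2}$$

**Step 2 (counting neurons).** One neuron can *carry* a bounded quantity through a layer: add a large bias and subtract it in the next layer. One neuron can also form $\max\{\alpha,\beta\}=\beta+\varrho(\alpha-\beta)$, provided that $\beta$ is an affine function of carried quantities. The hidden layers are as follows.

- Layer 1 carries $z_1$ and forms $\varrho(z_2),\dots,\varrho(z_n)$.
- Layer 2 carries $z_1,v_3,\dots,v_n$ and forms $v_2=\max\{\varrho(z_2),z_1/2\}$. Now $t$ and all $y_i$ are affine functions of this layer.
- Layers 3 and 4 carry $y_1,\dots,y_{n-1}$. These determine $y_n$, since $\sum_i y_i=n\delta/2$, and hence also $w$. The remaining neuron forms $\max\{t,y_1\}$ in layer 3 and $t':=\max\{t,y_1,y_2\}$ in layer 4.
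- The next $\lceil\log_2(n-1)\rceil$ layers carry $w$ and reduce the $n-1$ numbers $t',y_3,\dots,y_n$ to their maximum $t^*$ by pairwise comparisons. A pair costs two neurons and an unpaired number costs one.
- The last hidden layer carries $w+t^*$ and forms $\varrho(\delta-t^*)$.

No layer has more than $n$ neurons. The output layer evaluates (2), and the total number of layers is $L_0(n)$. ∎

**Lemma A.2.** *Let $F\ge0$ on $[0,1]^d$ be realized by a network $\Phi$ with $L'\le L$ layers, width at most $B$ and $\|\Phi\|_{\ell^1}\le A$. Then $(B\max\{c,A\})^{-L'}\Lambda F\in\mathcal H$.*

*Proof.* Let $\gamma:=c/\max\{c,A\}\le 1$, and replace $(W^i,b^i)$ by $(\gamma W^i,\gamma^ib^i)$. The new network realizes $\gamma^{L'}F$ and has $\ell^q$ norm at most $c$.

Let $k:=1$ if $q\le2$ and $k:=B$ otherwise. If $L>L'$, replace the output neuron by $k$ hidden copies, each scaled by $k^{-1/q}$. Then append $L-L'-1$ layers whose $k\times k$ weights all equal $ck^{-2/q}$, and an output layer with weights $ck^{-1/q}$, all without bias. The norm bound is preserved.

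Since $F\ge0$, the result realizes $\gamma^{L'}(ck^{1-2/q})^{L-L'}F$. This factor is at least the claimed one. Scale down the output layer and pad with zero neurons. ∎

### A.2 From disjoint perturbations to lower bounds

The next lemma is the standard averaging argument; compare Berner et al. (2023, Appendix A.2).

**Lemma A.3.** *Let $f_0,f_1,\dots,f_N\in U$ with $N\ge4m$. Suppose that the sets $\{f_j\ne f_0\}$, $j\in[N]$, are pairwise disjoint and that $\|f_j-f_0\|_{L^p}\ge h$ for $j\in[N]$. Then $\mathrm{err}^{MC}_m(U,L^p)\ge h/8$.*

*Proof.* With probability at least $1/2$ we have $\mathbf m(\omega)\le2m$. In that event, the points that $A_\omega$ queries on input $f_0$ miss $\{f_j\neq f_0\}$ for at least half of the indices $j$. For these $j$ we have $A_\omega(f_j)=A_\omega(f_0)$, so the errors on $f_0$ and $f_j$ sum to at least $h$. Averaging over $j$ and $\omega$ shows that twice the worst expected error is at least $h/4$. ∎

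*Proof of Theorem 2.1.* Let $M:=\lceil(4m)^{1/s}\rceil$ and $\delta:=1/(4sM)$. Divide $[0,1]^s$ into $M^s$ equal cubes. For each centre $y$, put $z:=(x_1,\dots,x_s)-y$.

In case (ii), take $F_0:=1+x_1$ and $F_y:=1+x_1-\vartheta_\delta(z)$. Lemma A.1 with $n=s$ realizes these functions, after a change of the output bias. In case (i), take $F_0:=0$ and
$$F_y:=\varrho(\delta-\|z\|_{\ell^1})=\varrho\Big(\delta+\sum_iz_i-2\sum_i\varrho(z_i)\Big).$$
This needs three layers and width $s+1$, because one neuron carries $\sum_iz_i$.

In both cases the functions are nonnegative, and the networks have $\ell^1$ norm bounded in terms of $B$. By Lemma A.2, their multiples by $a_1\Lambda$ lie in $\mathcal H$ for some $a_1=a_1(B,c)\in(0,1]$.

The sets $\{F_y\ne F_0\}$ are disjoint by the choice of $\delta$ and (1). By scaling, $\|F_y-F_0\|_{L^p}\ge a_2\delta^{1+s/p}$ with $a_2=a_2(s)>0$. Since $M\le8m^{1/s}$, Lemma A.3 gives the claim. ∎

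*Proof of the lower bound in Theorem 1.1.* For $\sigma=(\sigma_B,\dots,\sigma_d)\in\{0,1\}^{d-B+1}$, the function
$$t_\sigma(x):=\sum_{i=B}^d|x_i-\sigma_i|$$
is affine on $[0,1]^d$, and the sets $\{t_\sigma<1/2\}$ are pairwise disjoint.

Divide $[0,\frac12]^B$ into $M^B$ equal cubes with centres $y$, and put $\delta:=1/(8BM)$. Let $F_0:=(1+x_1)/d$ and
$$F_{\sigma,y}(x):=\frac{1+x_1-\vartheta_\delta(z)}{d},\qquad z:=(x_1,\dots,x_{B-1},t_\sigma(x))-y .$$
The map $x\mapsto z/d$ takes values in $[-1,1]^B$, and its coefficients have $\ell^1$ norm bounded in terms of $B$. Apply Lemma A.1 to $z/d$ and $\delta/d$, and then Lemma A.2. It follows that $a_1\Lambda F_0$ and all $a_1\Lambda F_{\sigma,y}$ lie in $\mathcal H$, where $a_1=a_1(B,c)\in(0,1]$.

By (1), we obtain $2^{d-B+1}M^B$ disjoint perturbations of height $a_1\Lambda/(16BMd)$. Choose
$$M:=\Big\lfloor \frac{a_1\Lambda}{256Bd\varepsilon}\Big\rfloor,\qquad a:=\frac{a_1}{2048B}.$$
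Then $M\ge1$, and the height is at least $16\varepsilon$. Lemma A.3 yields
$$m(\varepsilon)>2^{d-B-1}M^B\ge2^d(M/4)^B\ge2^d\big(a\Lambda/(d\varepsilon)\big)^B.\qquad∎$$

## B Proof of the upper bound in Section 2.4

### B.1 A maximum principle for networks of small depth

Write $n:=B$. Let $\mathcal G_H$ consist of all sums of an affine function and a network with at most $H$ hidden layers and width at most $n$. The input dimension and the coefficients are arbitrary. This class is invariant under scalar multiples and affine substitutions.

We use Turán's theorem in the following form: a graph with $r$ vertices and $e$ edges has an independent set of size at least $r^2/(r+2e)$.

**Lemma B.1** (after Safran, 2026). *Let $1\le r\le n$. If $\max\{y_1,\dots,y_r\}$ is a uniform limit of functions in $\mathcal G_H$ on a neighbourhood of $0$, then $(3n/r)^{2^H}\ge3n$.*

*Proof.* We use induction on $H$. For $H=0$ the maximum is affine near $0$, so $r=1$.

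Let $H\ge1$. By carrying the output, we may assume that all approximants have exactly $H$ hidden layers. Rescale each first-layer neuron so that its coefficient vector $(w,b)$ has norm one, replacing a zero vector by $(0,-1)$. Along a subsequence, the first-layer preactivations converge to nonzero affine functions $\varphi_\nu=\langle w_\nu,\cdot\rangle+b_\nu$, $\nu\in[n]$.

For each $w_\nu$ with at least two nonzero entries, join two indices of its support by an edge. The resulting graph on $[r]$ has an independent set $I$ of size $r'\ge r^2/(3n)$.

No $\varphi_\nu$ vanishes identically on the subspace $V:=\{y:y_i=y_j\text{ for }i,j\in I\}$. Otherwise $b_\nu=0$, and $w_\nu\ne0$ would be supported in $I$ with entries summing to zero. Then $I$ would contain an edge.

Hence there is $y^*\in V$, arbitrarily close to $0$, such that all $\varphi_\nu(y^*)\neq0$ and the largest coordinates of $y^*$ are exactly those in $I$. On a fixed neighbourhood of $y^*$, the first hidden layer of all sufficiently late approximants is affine. Restricting to $y^*+\mathbb R^I$ shows that the maximum of $r'$ numbers is a uniform limit of functions in $\mathcal G_{H-1}$ near $0$. Since $3n/r'\le(3n/r)^2$, the claim follows. ∎

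**Lemma B.2.** *Let $\psi$ be the maximum of at most $N$ linear forms on $\mathbb R^k$ whose gradients span $\mathbb R^k$. Then there are an integer $r$ with $k^2/(2N)\le r\le k+1$, a linear map $A:\mathbb R^r\to\mathbb R^k$, and points $x$ arbitrarily close to $0$ such that $\psi(x+Ay)-\max_iy_i$ is affine near $y=0$.*

*Proof.* Assume that the forms $\lambda_\alpha$ are distinct. The vectors $(-\nabla\lambda_\alpha,1)$ are pairwise nonparallel and generate a pointed cone of dimension $k'\in\{k,k+1\}$. Choose faces
$$\{0\}=F_0\subset F_1\subset\dots\subset F_{k'},\qquad\dim F_j=j.$$
Let $G_j\neq\emptyset$ be the set of generators in $F_j\setminus F_{j-1}$, and pick $p_j\in G_j$. Then $p_1,\dots,p_j$ is a basis of $\operatorname{span}F_j$. Since $F_{j-1}$ is a facet of $F_j$, we may rescale each $p\in G_j$ by a positive factor so that $p-p_j\in\operatorname{span}F_{j-1}$.

The *leading index* of a nonzero vector is the index of its last nonzero coordinate in the basis $(p_j)$. Join $i<j$ by an edge if $i$ is the leading index of a difference of two elements of $G_j$. These differences span a space of dimension at most $|G_j|-1$, and vectors with distinct leading indices are linearly independent. The graph on $[k']$ therefore has at most $N-k'$ edges. It has an independent set $I$ of size $r\ge k^2/(2N)$.

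Define a linear functional $\zeta$ by choosing $\zeta(p_1),\zeta(p_2),\dots$ successively.

- For $j\in I$, choose $\zeta(p_j)$ so that $\min_{G_j}\zeta=0$.
- For $j\notin I$, choose $\zeta(p_j)$ so that $\min_{G_j}\zeta>0$ and $\zeta$ is nonzero on each of the above differences with leading index $j$. The second requirement excludes only finitely many values.

For $j\in I$, all differences within $G_j$ have leading index outside $I$, so $\zeta$ is injective on $G_j$. Thus $\zeta$ is nonnegative on all generators and vanishes on exactly $r$ of them, one from each $G_j$ with $j\in I$. These $r$ generators are linearly independent.

Represent $\zeta$ by a vector $(x,t)\in\mathbb R^{k+1}$. Then $t=\psi(x)$, and exactly $r$ forms, say $\lambda_1,\dots,\lambda_r$, attain the maximum at $x$. The same forms attain it at every positive multiple of $x$. The differences $\lambda_i-\lambda_1$, $2\le i\le r$, are linearly independent, so we can choose $A$ with $(\lambda_i-\lambda_1)(Ay)=y_i-y_1$. For small $y$,
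$$\psi(x+Ay)=\psi(x)+\lambda_1(Ay)-y_1+\max_iy_i.\qquad∎$$

**Lemma B.3.** *Assume (S), and put $k:=n-1$ and $N:=(L-1)n$. There is $C_1=C_1(n,L)$ with the following property. If $T\subset\mathbb R^k$ is a convex body, $\Psi$ is a minimum of at most $N$ affine functions, and $g\in\mathcal G_{L-2}$, then*
$$\max_T\Psi\le C_1\big(\|\Psi-g\|_T+\|\Psi\|_{\partial T}\big).$$

*Proof.* Otherwise there is a sequence of triples $(T,\Psi,g)$ with $\max_T\Psi=1$ along which both norms on the right tend to zero. The affine pieces may become arbitrarily steep, so we first choose coordinates in which a limit exists.

**Step 1 (normalization).** Fix a triple with $\|\Psi\|_{\partial T}<1/2$, and write $\Psi=\min_\alpha\lambda_\alpha$. For $\tau\in[\frac12,1)$, the convex set $T_\tau:=\{\Psi\ge\tau\}$ meets $T$ and avoids $\partial T$. It is thus a polytope in $T$ with nonempty interior.

Let $D(\tau)$ be the largest value of $|\det(\nabla\lambda_{\alpha_1},\dots,\nabla\lambda_{\alpha_k})|$ over all tuples whose members equal $\Psi$ at a common point of $T_\tau$. Considering a vertex of $T_\tau$ shows that $D(\tau)>0$. The function $D$ is monotone and takes at most $2^N$ values. With $\sigma:=2^{-N-2}$, there is therefore $\tau\in[\frac12,1-\sigma)$ such that $D(\tau)=D(\tau+\sigma)$.

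Take a point $x\in T_{\tau+\sigma}$ and a tuple attaining $D(\tau+\sigma)$, and use $y_i:=\lambda_{\alpha_i}-\Psi(x)$ as coordinates. In these coordinates, $x=0$, $\nabla\lambda_{\alpha_i}=e_i$ and $D(\tau)=1$. Put
$$p_\alpha:=\frac{\nabla\lambda_\alpha}{\lambda_\alpha(0)-\tau},\qquad Q:=\operatorname{conv}\{p_\alpha\}.$$
All denominators are at least $\sigma$, and $T_\tau=\{y:\langle p_\alpha,y\rangle\ge-1\text{ for all }\alpha\}$.

By polarity, $0\in Q^\circ$, and each facet of $Q$ is the convex hull of those $p_\alpha$ for which $\lambda_\alpha=\tau$ at a given vertex of $T_\tau$. So $Q$ is covered by at most $2^N$ simplices with apex $0$, each of volume at most $\sigma^{-k}/k!$.

On the other hand, $Q$ contains $0,e_1,\dots,e_k$, because $\lambda_{\alpha_i}(0)-\tau\le1$. Replacing $e_i$ by $p_\alpha$ gives a simplex in $Q$ of volume $|(p_\alpha)_i|/k!$. Hence
$$\|p_\alpha\|_{\ell^\infty}\le R:=2^N\sigma^{-k}\qquad\text{for all }\alpha.$$

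On the fixed cube $Y:=[-\frac1{2kR},\frac1{2kR}]^k$ we thus have $\lambda_\alpha-\tau\ge\frac12(\lambda_\alpha(0)-\tau)$. In particular, $Y\subset T_\tau\subset T$. Any $\lambda_\alpha$ with $\lambda_\alpha(0)-\tau>2$ exceeds $1$ on $Y$ and can be discarded there. The others satisfy $|\lambda_\alpha(0)|\le3$ and $\|\nabla\lambda_\alpha\|_{\ell^\infty}\le2R$.

**Step 2 (the limit).** Along a subsequence, the remaining affine functions converge. Near $0$, the limit of $\Psi$ is a constant minus $\psi$, where $\psi$ is a maximum of at most $N$ linear forms that include $-y_1,\dots,-y_k$. Since $\|\Psi-g\|_Y\to0$, the function $\psi$ is a uniform limit of functions in $\mathcal G_{L-2}$ near $0$.

**Step 3 (the case $n\ge(6L)^{2^{L-2}}$).** By Lemma B.2, the hypothesis of Lemma B.1 holds with $H=L-2$ and
$$n\ge r\ge\frac{(n-1)^2}{2(L-1)n}\ge\frac n{2L},$$
where we used $n\ge2L$. Hence $(6L)^{2^{L-2}}\ge3n$, a contradiction.

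**Step 4 (the case $L=3$, $n\ge6$).** On a cube, functions in $\mathcal G_1$ are networks with one hidden layer of $n+1$ neurons. The set of such networks is closed in the uniform norm (Petersen et al., 2021, Theorem 3.8). So near $0$,
$$\psi(y)=\text{affine}+\sum_ic_i|\langle w_i,y\rangle|,$$
with $c_i\ne0$ and pairwise nonparallel $w_i\ne0$.

If $v$ is orthogonal to all $w_i$, then $\psi(v)=-\psi(-v)$. All forms defining $\psi$ then agree at $v$, so $v_1=\dots=v_k$. Consequently, some $k-1$ of the $w_i$ are linearly independent. Their hyperplanes cut out $2^{k-1}$ open cones. Each cone contains an open set on which $\psi$ equals one of its defining forms.

No form can serve two cones. Indeed, the set on which it equals $\psi$ is a convex cone, and its interior would then meet one of the hyperplanes, across which $\psi$ has a kink. Thus $2^{n-2}\le N=2n$, which is false for $n\ge6$. ∎

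*Proof of Theorem 2.3.* After an affine substitution, $K=[-1,1]^n$. Put $h:=f-\ell$ and $\beta:=\|h\|_{\partial K\cup\partial(3K)}$.

Let $P_0:=K$, and let $P_i$ be the set of points of $P_{i-1}$ at which all preactivations of layer $i$ are nonnegative. On $P_{i-1}$, these preactivations are affine functions $\varphi_1,\dots,\varphi_n$, so each $P_i$ is a (possibly empty) polytope. Put $\gamma_i:=\|h\|_{K\setminus P_i^\circ}$. Since $h$ is affine on $P_{L-1}$, we have $\|h\|_K=\gamma_{L-1}$. It therefore suffices to prove
$$\gamma_1\le3\beta,\qquad\gamma_i\le(3C_1+1)\gamma_{i-1}\quad(2\le i\le L-1).$$

Let $x\in P_{i-1}^\circ\setminus P_i^\circ$. Then $\varphi_\nu(x)\le0$ for some $\nu$. There are only $n-1$ other neurons in the layer, so we can choose $v$ with
$$\|v\|_{\ell^\infty}=1,\qquad\partial_v\varphi_\mu=0\ \ (\mu\ne\nu),\qquad\partial_v\varphi_\nu\ge0 .$$

If $i=1$, then $f$ is constant on the whole ray $x-tv$, $t\ge0$, so $h$ is affine on it. The ray meets $\partial K$ at some $t_1\le2$ and $\partial(3K)$ at some $t_2\ge t_1+2$. Hence $|h(x)|\le3\beta$.

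Now let $i\ge2$, and write $P:=P_{i-1}$ and $\gamma:=\gamma_{i-1}$. The function $f$ is constant on every segment parallel to $v$ in $P\cap\{\varphi_\nu\le0\}$. So it suffices to bound $|h|$ at the endpoints of the maximal such segment through $x$. On $\partial P$ we have $|h|\le\gamma$.

An endpoint outside $\partial P$ occurs only if $\partial_v\varphi_\nu>0$. It then lies in the $(n-1)$-dimensional polytope $T:=P\cap\{\varphi_\nu=0\}$, whose relative boundary $\partial T$ is contained in $\partial P$. For $y\in T$, let
$$\tau(y):=\max\{t\ge0:y-tv\in P\}=\min_{\chi:\ \partial_v\chi>0}\frac{\chi(y)}{\partial_v\chi},$$
where $\chi\ge0$ runs over the affine inequalities defining $P$. The minimum involves at most $n$ inequalities of $K$ and $(i-1)n$ others, hence at most $N$ in total.

Put $\Psi:=|\partial_v\ell|\,\tau$. Since
$$h(y)+(\partial_v\ell)\,\tau(y)=h\big(y-\tau(y)v\big)\qquad\text{and}\qquad y-\tau(y)v\in\partial P,$$
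we have $\|\Psi-g\|_T\le\gamma$ for $g=h$ or $g=-h$. It follows that $\|\Psi\|_{\partial T}\le2\gamma$. The first hidden layer is affine on $P$, so $g$ agrees on $T$ with a function in $\mathcal G_{L-2}$. Lemma B.3 gives $0\le\Psi\le3C_1\gamma$ on $T$, and therefore $\|h\|_T\le(3C_1+1)\gamma$. ∎

### B.2 Reconstruction algorithms

In the next two lemmas, $B\le d$ and $f\in\mathcal H/(\sqrt d\Lambda)$, so that $f$ is $1$-Lipschitz. Let $\eta\in(0,\frac12]$, and let $\Sigma$ be the union of the $B$-dimensional faces of $[0,1]^d$.

**Lemma B.4.** *Under (S), a deterministic method recovers $f$ on $\Sigma$ with uniform error $\lesssim\eta$ from $\lesssim\eta^{-(B-1)}\log(1/\eta)$ samples.*

*Proof.* We may assume that $\eta$ is a power of $1/2$. Identify a face with $[0,1]^B$. The restriction of $f$ to it is a network of the kind considered in Theorem 2.3. Starting with $[0,1]^B$, process dyadic cubes $K$ as follows.

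- If $K$ has side $\eta$, approximate $f$ on $K$ by its value at the centre.
- If $K$ is larger and $3K\subset[0,1]^B$, sample $f$ on $\eta\mathbb Z^B\cap(\partial K\cup\partial(3K))$. If an affine function $\ell$ matches all these values, use $\ell$ on $K$.
- In all other cases, split $K$ and process its $2^B$ children.

A matching $\ell$ interpolates $f$ at the vertices of $K$, so $|\nabla\ell|\le\sqrt B$. Hence $|f-\ell|\lesssim\eta$ on $\partial K\cup\partial(3K)$, and Theorem 2.3 gives $\|f-\ell\|_K\lesssim\eta$.

A cube is split only if $3K$ meets the boundary of the face or one of at most $J$ hyperplanes. So $\lesssim t^{-(B-1)}$ cubes of side $t$ are processed, each with $\lesssim(t/\eta)^{B-1}$ samples. Summing over the dyadic values $t\in[\eta,1]$ proves the claim. ∎

**Lemma B.5.** *Suppose that $\tilde f$ with $\|\tilde f-f\|_\Sigma\le\eta$ is given. Then a randomized method with at most $CBd^{3/2}\eta^{-1}\log(\sqrt d/\eta)$ further samples returns $g$ with $\mathbb E\|g-f\|_{[0,1]^d}\le14\eta$. Here $C$ is absolute.*

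*Proof.* Let $E$ be the row space of the first weight matrix. Then $\dim E\le B$, and $f$ depends only on the orthogonal projection $\Pi_Ex$.

For $x\in[0,1]^d$, a vertex $x'$ of the polytope $[0,1]^d\cap(x+E^\perp)$ has at most $B$ coordinates in $(0,1)$. Thus $x'\in\Sigma$ and $f(x')=f(x)$. Fix a finite $\eta$-net $X\subset\Sigma$. For every $x$ there is then $z_0\in X$ with
$$|\Pi_E(x-z_0)|\le\eta,\qquad|\tilde f(z_0)-f(x)|\le2\eta.\tag{3}$$

**Step 1 (a sufficient condition).** For a subspace $S$, put
$$g_S(x):=\min_{z\in X}\big(\tilde f(z)+|\Pi_S(x-z)|\big).$$
For any $S$ we have $|g_S-f|\le3\sqrt d$ on the cube. Suppose now that $S\subset E$ and
$$\tilde f(z)-\tilde f(z')\le|\Pi_S(z-z')|+5\eta\qquad\text{for all }z,z'\in X.\tag{4}$$
By (3), $g_S(x)\le f(x)+3\eta$. By (3) and (4), every $z\in X$ satisfies
$$\tilde f(z)+|\Pi_S(x-z)|\ge\tilde f(z_0)-5\eta-|\Pi_S(x-z_0)|\ge f(x)-8\eta .$$
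Hence $|g_S-f|\le8\eta$.

**Step 2 (finding $S$).** Assume for now that we can evaluate gradients, and start with $S=\{0\}$. While some pair $z,z'$ violates (4), take the first such pair and draw
$$\xi:=(1-\sigma)\big(z'+t(z-z')\big)+\sigma\zeta,\qquad\sigma:=\eta/\sqrt d,$$
where $t\in[0,1]$ and $\zeta\in[0,1]^d$ are independent and uniform. Replace $S$ by $S+\mathbb R\nabla f(\xi)$, which is again contained in $E$.

The endpoints of the random segment are within $\eta$ of $z'$ and $z$. Integrating in $t$ gives
$$(1-\sigma)\,\mathbb E\langle\nabla f(\xi),z-z'\rangle\ge f(z)-f(z')-2\eta>|\Pi_S(z-z')|+\eta .$$
The inner product is always at most $\sqrt d$, and it is at most $|\Pi_S(z-z')|$ when $\nabla f(\xi)\in S$. So each round raises $\dim S$ with conditional probability at least $\eta/\sqrt d$.

From any state, the expected number of remaining rounds is therefore at most $B\sqrt d/\eta$. By Markov's inequality, a block of $\lceil2B\sqrt d/\eta\rceil$ rounds achieves (4) with conditional probability at least $1/2$. We allow $\lceil\log_2(\sqrt d/\eta)\rceil$ blocks and return $g_S$. Condition (4) then fails with probability at most $\eta/\sqrt d$.

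**Step 3 (finite differences).** Replace each gradient by difference quotients with step $\tau$, which takes $d+1$ samples. The result is exact unless $\xi$ is within $\tau$ of the boundary of the cube or of one of the $J$ hyperplanes. The conditional density of $\xi$ is at most $\sigma^{-d}$. We can thus fix $\tau$, independently of $f$, so that all gradients are exact except with probability $\eta/\sqrt d$.

The expected error is at most $8\eta+2(\eta/\sqrt d)\cdot3\sqrt d=14\eta$. ∎

*Proof of the upper bound in Theorem 1.1.* Let $2\le B\le d$ and $\varepsilon\le\Lambda$; no assumption on the depth is needed. Put $\eta:=\varepsilon/(14\sqrt d\Lambda)$.

There are $\binom dB2^{d-B}\le2^dd^B$ faces of dimension $B$. On each of them, a grid of at most $(\sqrt B/\eta)^B$ points determines the normalized function to accuracy $\eta$. This takes at most $2^d(14d^2\Lambda/\varepsilon)^B$ samples in total.

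Lemma B.5 adds $O(d^3\eta^{-2})=O\big((d^2\Lambda/\varepsilon)^2\big)$ samples, with absolute constants. After undoing the normalization, the expected error is at most $\varepsilon$. ∎

*Proof of Theorem 2.2.* Let $p=\infty$. For $B\le d$ the first bound was just proved, and for $B>d$ it is Theorem 2.4 of Berner et al. (2023). The second bound follows from Lemmas B.4 and B.5.

For $p<\infty$ we use the following theorem of Aden-Ali et al. (2024). Fix a binary class of VC dimension $D$, a target in that class, a distribution, and a rule that returns a member of the class consistent with the data. If the rule is applied to three independent samples of size $m$, then the majority vote of the three outputs has expected error $O(D/m)$.

Let $g$ be the output of the uniform method with $m$ samples, applied to $f\in\mathcal H$. Draw three further independent uniform samples of size $m$. For $i=1,2,3$, choose measurably a function $f_i$ in the compact set $\mathcal H$ that interpolates $f$ on the $i$th sample and, subject to this, minimizes $\|f_i-g\|_{L^\infty}$. Since $f$ itself is a candidate,
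$$\|f_i-f\|_{L^\infty}\le2\|g-f\|_{L^\infty}.$$

Return the pointwise median of $f_1,f_2,f_3$. It obeys the same uniform bound, and it equals $f$ outside the set $Z$ on which at least two of the $f_i$ differ from $f$.

The sets $\{f'\ne f\}$, $f'\in\mathcal H$, are Boolean combinations of a bounded number of half-spaces. Their VC dimension is thus bounded in terms of the architecture. Conditionally on $g$, apply the quoted theorem to their indicator functions with target $0$. This gives $\mathbb E[\operatorname{vol}Z\mid g]\lesssim1/m$. By Jensen's inequality, the expected $L^p$ error is
$$\lesssim m^{-1/p}\,\mathbb E\|g-f\|_{L^\infty}.$$
The method uses $4m$ samples, so both bounds follow. ∎
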